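# A Dichotomy between NC and P-Completeness for Popular Matchings in One-Sided Preference Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching of applicants to posts is popular if no other matching beats it in an election among the applicants. Hu and Garg showed that, for strict preference lists, a popular matching of maximum cardinality can be found in NC. We determine how far this extends. Give weight $t$ to the vote of an applicant who is matched in only one of the two matchings, so that $t=1$ is the usual model. For strict lists, deciding existence is L-complete at $t=1$ and P-complete for every fixed rational $t>1$, even in graphs of maximum degree three. In particular, it is P-complete to decide whether some popular matching defeats every larger matching. The same holds for popularity among maximum matchings, and for the usual model with partial orders in place of strict lists. More generally, for every fixed $t$ and every hereditary class of partial orders, we show that the problem is either in NC or P-complete. Two orders on three elements determine which case holds.

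## I. Introduction

Popularity was introduced by Gärdenfors [1]. Abraham et al. [2] solved the one-sided problem in polynomial time, for strict lists and for lists with ties. A popular matching may be small, and several variants therefore give more weight to size. Cseh, Huang and Kavitha [3] let each post vote for being filled. Kavitha et al. [4] studied the *popular assignment* problem, in which only maximum matchings compete, and a model with an integer penalty for unmatched applicants. They also allowed partial orders as preferences. The existence problem is polynomial-time solvable in all of these models. In two-sided markets, Cseh and Kavitha [5] studied *dominant* matchings, the popular matchings that defeat every larger matching. The known hardness results closest to ours concern NP-hard problems, such as minimum-cost popular assignment [4] and the existence of a Pareto optimal matching under partial orders [6].

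Much less is known about parallel computation. Hu and Garg [7] gave NC algorithms for popular matching and maximum-cardinality popular matching with strict lists. They showed that with ties the problem is at least as hard as bipartite matching, and they conjectured a converse reduction. Bipartite matching has since been placed in NC by Chatterjee et al. [8]. Together with the algorithm of [2], this settles the case of ties. Even stable marriage is complete for the class CC [9], which is believed to be smaller than P. One might therefore expect the remaining variants to fall short of P-completeness too. To our knowledge, none of the polynomial-time problems above was known to be P-hard.

### A. Our Contributions

Let $t$, the *penalty*, be the weight of a vote between being matched and being unmatched. It is a fixed positive rational or $\infty$.

1. With strict lists, deciding existence is P-complete for every $t>1$, even at maximum degree three. This covers one-sided dominant matchings, the model of [3], and popular assignments. Thus a largest popular matching can be found in NC [7], but unless P = NC we cannot decide in NC whether one of them defeats every larger matching.
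2. With partial orders, the problem is P-complete for every $t$, including $t=1$.
3. These are the only obstacles. Theorem 2 classifies every hereditary class of preferences, for every $t$, as P-complete or in NC.
4. The problems of [7] with strict lists can be solved in logarithmic space, and deciding existence is L-complete.
5. For finite $t$, the hardness persists if we only ask for unpopularity margin $n^{1-\varepsilon}$. Margin $n/\operatorname{polylog} n$ can be reached in NC whenever a popular matching exists.

| Preference lists | $t<1$ | $t=1$ | $t>1$ |
|---|---|---|---|
| weak orders with at most two tiers | NC | NC | NC |
| strict orders | NC | L-complete | P-complete |
| weak orders | NC | NC | P-complete |
| partial orders | P-complete | P-complete | P-complete |

The lower bounds are the main contribution. Kavitha et al. [4] note that the characterization in [2] fails for partial orders, and that none is known for popular assignments. By our results, unless P = NC, neither problem can be decided with polylogarithmically many rounds of bipartite matching computations and NC processing.

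### B. Organization of the paper

Section II contains the definitions and the statement of the dichotomy. Section III proves the lower bound, and Section IV proves the upper bounds. Section V treats logarithmic space, and Section VI treats nearly popular matchings. We close with open problems.

## II. Preliminaries

### A. Popular Matching Problem with a Penalty

An instance is a bipartite graph $G=(\mathcal A\cup\mathcal P,E)$ on $n$ vertices. Each applicant $a\in\mathcal A$ has a strict partial order $\succ_a$ on her nonempty set of neighbors, called her *list*. She is indifferent between incomparable posts. A list is a *weak order* if it splits into linearly ordered *tiers* of mutually incomparable posts.

As in [2], each applicant $a$ receives her own last resort post $l(a)$, which stands for being unmatched. Posts in $\mathcal P$ are *real*. Degrees and $n$ ignore last resorts. The *options* of $a$ are $l(a)$ and the posts on her list. Unless it is called *partial*, a matching $M$ gives every applicant $a$ an option $M(a)$, which she *holds*. The size $|M|$ is the number of applicants who hold real posts.

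For real options $p$ and $q$, let $v_a(q,p)$ be $1$ if $q\succ_a p$, $-1$ if $p\succ_a q$, and $0$ otherwise. Let $v_a(q,l(a))=-v_a(l(a),q)=t$ and $v_a(l(a),l(a))=0$. Define $\Delta_t(N,M)=\sum_a v_a(N(a),M(a))$. Then

$$\Delta_t(N,M)=\Delta_1(N,M)+(t-1)(|N|-|M|).\tag{1}$$

**Definition 1.** The *margin* of $M$ is $\max_N\Delta_t(N,M)$. A matching is *$t$-popular* if its margin is $0$. It is *popular* if it is $1$-popular. A popular matching $M$ is *dominant* if $\Delta_1(N,M)<0$ whenever $|N|>|M|$.

By (1), $t=2$ is the model of [3], since the votes of the posts sum to $|N|-|M|$. We read $t=\infty$ as $t=n+2$. By (1) again, an $\infty$-popular matching is a maximum matching that is popular among maximum matchings, that is, a popular assignment. Throughout, $\kappa$ is the denominator of $t$.

A dominant matching is a maximum-cardinality popular matching, because it defeats every larger one. It is also a special case of our model.

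**Lemma 1.** *For $1<t<2$, a matching is $t$-popular if and only if it is dominant.*

*Proof.* Ignore last resorts and split $M\oplus N$ into alternating paths and cycles. Applying one component to $M$ changes the size by some $d\in\{-1,0,1\}$ and contributes an integer $e$ to $\Delta_1$. Both quantities add over components. So $M$ is $t$-popular exactly when every alternating path or cycle that can be applied to $M$ has $e+(t-1)d\le0$. As $0<t-1<1$, this says that $e\le0$ always, and $e\le-1$ when $d=1$. That is the condition for dominance. ∎

### B. Classes of Preferences

A class $\mathcal C$ of finite partial orders is *hereditary* if it is closed under isomorphism and under restriction to nonempty subsets. Let $\mathrm{Pop}(\mathcal C,t)$ be the problem of deciding whether a $t$-popular matching exists, in an instance whose lists are promised to lie in $\mathcal C$.

We define two orders on $\{x,y,z\}$:

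- $Q_0$: $y\succ z$, and $x$ is incomparable with both;
- $Q_1$: $x\succ y\succ z$.

A partial order is a weak order exactly when it does not contain $Q_0$. A weak order has at most two tiers exactly when it does not contain $Q_1$.

**Theorem 2.** *Let $\mathcal C$ be hereditary and let $t$ be a positive rational or $\infty$. If $Q_0\in\mathcal C$, or if $Q_1\in\mathcal C$ and $t>1$, then $\mathrm{Pop}(\mathcal C,t)$ is P-complete under logspace reductions, even at maximum degree three. Otherwise it is in NC, and a $t$-popular matching can be found in NC when one exists.*

The degree bound is best possible, since a list of length two contains neither order. Our parallel algorithms use the following result. The lower bounds do not depend on it.

**Theorem 3** ([8])**.** *A maximum-weight perfect matching in a bipartite graph with polynomially bounded integer weights can be found in NC.*

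Padding with edges of weight zero gives the same for maximum-weight partial matchings.

## III. Finding Popular Matchings is P-Hard

### A. Characterizing Popular Matchings

We use dual certificates, as in [10] and [4]. A *price vector* $\pi$ gives each post a nonnegative price, and gives price $0$ to last resorts. It *certifies* $M$ if every post unmatched in $M$ has price $0$ and

$$\pi(q)\ \ge\ \pi(M(a))+v_a(q,M(a))\quad\text{for every applicant $a$ and option $q$ of $a$.}\tag{2}$$

**Lemma 4.** *A matching is $t$-popular if and only if it has a certificate. In that case it has one whose prices are multiples of $1/\kappa$. All prices in a certificate are at most $t$.*

*Proof.* Give the edge $(a,q)$ weight $v_a(q,M(a))$. Then $N$ has weight $\Delta_t(N,M)$, so $M$ is $t$-popular exactly when it has maximum weight. The dual of the matching linear program has a free variable $\alpha_a$ for each applicant, a price for each real post, and constraints $\alpha_a+\pi(q)\ge v_a(q,M(a))$. Complementary slackness with $M$ says that $\alpha_a=-\pi(M(a))$ and that unmatched posts have price $0$. This gives (2). Total unimodularity gives the second claim. Taking $q=l(a)$ in (2) gives the third. ∎

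### B. Construction

Fix $h\in\{0,1\}$ and $t>h$. We write $Q(x,y,z)$ for a list ordered as $Q_h$, and $Q(x,y)$ for its restriction to $x,y$. The votes on such a list are

$$v(x,y)=v(x,z)=h,\qquad v(y,z)=1.$$

We call $z$ the *third post* of the applicant. A post is *private* if it appears on just one list, as a third post.

We reduce from the monotone circuit value problem, which is P-complete under logspace reductions [11]. Its input is a sequence of gates. Each gate is a constant, or the AND or OR of two earlier gates. The question is whether the last gate is true.

Write each gate as $g=(\bigwedge I_g)\vee(\bigwedge J_g)$, where each entry of the sequences $I_g$ and $J_g$ is an earlier gate or the symbol $0$:

| $g$ | $I_g$ | $J_g$ |
|---|---|---|
| $g'\vee g''$ | $(g')$ | $(g'')$ |
| $g'\wedge g''$ | $(g',g'')$ | $(g',g'')$ |
| true | empty | empty |
| false | $(0)$ | $(0)$ |

**Rings.** For a gate $g$, let $k$ be two more than the number of occurrences of $g$ in these sequences. The *ring* of $g$ has posts $x_1,y_1,\dots,x_k,y_k$ and applicants $a_1,b_1,\dots,a_k,b_k$. Their lists are

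$$a_i:\ Q(x_i,y_i),\qquad b_i:\ Q(x_{i+1},y_i),$$

with indices modulo $k$. The ring is a cycle, so it has two perfect matchings. In *state I*, the $a_i$ hold the $x$-posts and the $b_i$ hold the $y$-posts. In *state J*, the $b_i$ hold the $x$-posts and the $a_i$ hold the $y$-posts.

**Wires.** The $j$th entry of $I_g$ gives $a_j$ a third post, and the $j$th entry of $J_g$ gives $b_j$ a third post. If the entry is a gate $g'$, this is a $y$-post of the ring of $g'$, a different one for each occurrence of $g'$. If the entry is $0$, it is a new private post.

**Test.** Let $z^*$ be a $y$-post of the ring of the last gate. Add an $x$-post $x$, a $y$-post $y$, and three applicants

$$c_1:\ Q(x,y,z^*),\qquad c_2:\ Q(x,y,w_2),\qquad c_3:\ \begin{cases}Q(x,y,w_3)&\text{if }t\ge h+1,\\ x\text{ alone}&\text{if }t<h+1,\end{cases}$$

where $w_2$ and $w_3$ are private. The test is adapted from the standard example of three applicants with identical lists, which appears in [2] for $Q_1$ and in [6] for $Q_0$.

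The instance can be built in logarithmic space. Its maximum degree is three, and every list is a restriction of $Q_h$.

### C. Correctness

Given prices $\pi$, define the *level* of an $x$-post $p$ as $\lambda(p)=\pi(p)-h$, and that of a $y$-post $p$ as $\lambda(p)=\pi(p)$. A positive level will stand for "true". The point of the construction is that only the holder of an $x$-post needs her third post to have a high price. The state of a ring thus selects one of the two conjunctions. Many rings can read the level of one ring without taking any of its posts, which provides fan-out.

**Lemma 5.** *If the last gate is true, then a $t$-popular matching exists.*

*Proof.* Let $\delta=\min(1,t-h)>0$. Give level $\delta$ to $x$, to $y$, and to all posts in the rings of true gates. Give level $0$ to all posts in the other rings, and price $0$ to private posts. Every price is at most $\delta+h\le t$, so (2) holds for $q=l(a)$.

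Put the ring of a true gate $g$ in state I if $\bigwedge I_g$ is true, and in state J otherwise. Put the other rings in state I. Let $c_1$ hold $x$ and $c_2$ hold $y$. Let $c_3$ hold $w_3$ if $t\ge h+1$, and her last resort otherwise. The only unmatched real posts are private, so they have price $0$.

Consider an applicant other than $c_3$. Her $x$-post and $y$-post have the same level $\lambda$, so (2) holds between them. Suppose she has a third post $z$.

- If she holds her $y$-post, (2) requires $\pi(z)\ge\lambda-1$. This holds because $\lambda\le1$.
- If she holds her $x$-post, (2) requires $\pi(z)\ge\lambda$. This is trivial if $\lambda=0$. If $\lambda=\delta$, then $z$ lies in the ring of a true gate, by the choice of states and the hypothesis. Hence $\pi(z)=\delta$.

Finally consider $c_3$. If $t\ge h+1$, then $\pi(y)=1$ and $\pi(x)=1+h$, so (2) holds for her at $w_3$. Otherwise $\pi(x)=t$, so (2) holds for her at her last resort. Lemma 4 completes the proof. ∎

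For the converse, let $\pi$ certify a matching $M$. A post of positive price is matched, and hence so is a post of positive level. For any applicant with an $x$-post and a $y$-post, (2) gives the following.

- **(F1)** If she holds one of these two posts, then the level of the other is at least as large.
- **(F2)** If she holds her $x$-post, then the price of her third post, if she has one, is at least the level of that $x$-post.
- **(F3)** If she holds her third post, then her $y$-post has price at least $1$. If she holds her last resort, then every post on her list has price at least $t$.

A private post that its applicant does not hold has price $0$. So by (F2), an applicant with a private third post cannot hold an $x$-post of positive level.

**Lemma 6.** *We have $\pi(z^*)>0$, and $c_1$ does not hold $z^*$.*

*Proof.* It suffices to treat two cases.

Suppose $t\ge h+1$. Some $c_i$ holds neither $x$ nor $y$, so $\lambda(y)>0$ by (F3). Then $y$ is held by a test applicant, and $\lambda(x)>0$ by (F1). Hence $x$ is matched. Its holder has no private third post, so she is $c_1$. Now (F2) gives $\pi(z^*)>0$.

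Suppose $t<h+1$. If $c_3$ holds her last resort, then $\lambda(x)\ge t-h>0$. As before, $c_1$ holds $x$ and $\pi(z^*)>0$.

Otherwise $c_3$ holds $x$, and some $c\in\{c_1,c_2\}$ holds neither $x$ nor $y$. If $c$ held her third post, then $\pi(y)\ge1$, the other of $c_1,c_2$ would hold $y$, and (F1) would give $\pi(x)\ge1+h>t$. This contradicts Lemma 4. So $c$ holds her last resort, and her third post has price at least $t$. That post cannot be private. Hence $c=c_1$ and $\pi(z^*)>0$. ∎

**Lemma 7.** *Every ring is in state I or state J, and all posts of a ring have the same level.*

*Proof.* We use induction from the last gate to the first. Consider the ring of $g$. Outside this ring, its posts are listed only by $c_1$ and by applicants of later rings. By Lemma 6 and the induction hypothesis, none of these applicants holds one.

Suppose that an applicant $u_1$ of the ring holds no post of the ring. List the ring cyclically as $u_1,p_1,u_2,p_2,\dots,u_{2k},p_{2k}$, where $p_1$ is the $y$-post of $u_1$. By (F3), $\lambda(p_1)>0$. So $p_1$ is matched, and its holder must be $u_2$. By (F1), $\lambda(p_2)>0$, so $p_2$ is matched, and its holder must be $u_3$. Continuing around the ring, we find that $p_{2k}$ is held by $u_1$, a contradiction.

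Hence $M$ restricts to a perfect matching of the ring. By (F1), the levels never decrease as we go around the ring in one direction. They are therefore all equal. ∎

**Lemma 8.** *The last gate is true.*

*Proof.* We show, by induction from the first gate to the last, that a gate $g$ whose ring has positive level is true. Suppose the ring is in state I. Then every $a_j$ holds an $x$-post of positive level. By (F2), each third post given by $I_g$ has positive price and is not private. So every entry of $I_g$ is an earlier gate whose ring has positive level. These gates are true by induction, and hence so is $g$. State J is symmetric. By Lemmas 6 and 7, the ring of the last gate has positive level. ∎

Lemmas 5 and 8 yield the lower bound.

**Theorem 9.** *For $h\in\{0,1\}$ and every fixed $t>h$, deciding whether a $t$-popular matching exists is P-hard, even if the maximum degree is three and every list is a restriction of $Q_h$.*

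### D. Example of Dominant Matchings

Let $h=1$ and $t=3/2$. The following instance consists of the test and one ring, shortened to $k=1$, that computes $0\vee1$.

$$\begin{aligned}a&:\ x'\ \ y'\ \ w_0 &\qquad c_1&:\ x\ \ y\ \ y'\\ b&:\ x'\ \ y' & c_2&:\ x\ \ y\ \ w_2\\ && c_3&:\ x\end{aligned}$$

There are four popular matchings. In each, $a$ and $b$ share $x',y'$, while $c_1$ and $c_2$ share $x,y$, and $c_3$ is unmatched.

If $c_2$ holds $x$, then moving $c_3$ to $x$ and $c_2$ to $w_2$ gives a larger matching that ties the election. If $c_1$ holds $x$ and $a$ holds $x'$, the same happens when we move $c_3$ to $x$, $c_1$ to $y'$, $b$ to $x'$ and $a$ to $w_0$. The remaining matching is $\{(b,x'),(a,y'),(c_1,x),(c_2,y)\}$. It is dominant, with price $3/2$ on $x,x'$ and $1/2$ on $y,y'$. If $b$ also receives a private third post, the ring computes $0\vee0$ and no dominant matching remains.

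In the general instance, each ring is a switching cycle in the sense of McDermid and Irving [12]. The algorithm of [7] can treat switching cycles independently, but dominance couples them. This gives the following sharp contrast with [7].

**Corollary 10.** *For strict lists and maximum degree three, deciding whether a dominant matching exists is P-complete. This holds even if the input includes a maximum-cardinality popular matching that leaves only one applicant unmatched.*

*Proof.* Use Lemma 1 and the construction with $h=1$ and $t=3/2$. Membership in P is proved in Theorem 12.

Put every ring in state I, give $x$ to $c_1$ and $y$ to $c_2$, and leave $c_3$ unmatched. For penalty $1$, this matching is certified by price $1$ on the $x$-posts and $0$ elsewhere. No popular matching gives $x$ to $c_3$. If one did, (F3) and (F1) would give $\pi(y)\ge1$ and $\pi(x)\ge2$, contrary to Lemma 4. So the matching has maximum cardinality among popular matchings. ∎

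## IV. Finding Popular Matchings in P and in NC

### A. Arbitrary Partial Orders

For integer $t$, membership in P is due to Kavitha et al. [4]. We adapt their level-raising algorithm in two ways. We allow fractional $t$, and we allow early stopping, which Section VI needs.

For a price vector $\pi$, let $G_\pi$ contain the edge $(a,p)$ if $p$ is an option of $a$ and $\pi(q)\ge\pi(p)+v_a(q,p)$ for all options $q$ of $a$. Let $\mathcal P_\pi$ be the set of posts of positive price. Then $\pi$ certifies $M$ exactly when $M\subseteq G_\pi$ and $M$ covers $\mathcal P_\pi$.

A *best cover* is a largest partial matching of $G_\pi$ between $\mathcal A$ and $\mathcal P_\pi$. Let $\operatorname{def}(\pi)$ be the number of posts of $\mathcal P_\pi$ that it misses.

> **Algorithm 1: Lowering Prices**
> **Input:** An instance and an integer $D\ge0$.
> 1. Set $\pi(p):=t$ for every real post $p$.
> 2. While $\operatorname{def}(\pi)>D$, lower by $1/\kappa$ the price of every post of $\mathcal P_\pi$ that is missed by some best cover.
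> 3. Look for a partial matching in $G_\pi$ that misses at most $D$ applicants and at most $D$ posts of $\mathcal P_\pi$. If there is none, report "no $t$-popular matching". Otherwise, send the missed applicants to their last resorts and return the result.

#### 1) Correctness

**Lemma 11.** *Let $\pi^*$ certify $M^*$, and let $\pi\ge\pi^*$ be a price vector.*

*(i) Every best cover matches every $p\in\mathcal P_\pi$ with $\pi(p)=\pi^*(p)$.*

*(ii) Some partial matching in $G_\pi$ misses at most $\operatorname{def}(\pi)$ applicants and at most $\operatorname{def}(\pi)$ posts of $\mathcal P_\pi$.*

*Proof.* Let $S$ be the set of posts on which $\pi=\pi^*$, including the last resorts. Let $R\subseteq\mathcal P_\pi$ be the set of the other posts. Let $\mathcal A_S$ be the set of applicants who hold a post of $S$ in $M^*$.

Take $a\in\mathcal A_S$ and $p=M^*(a)$. For every option $q$ of $a$,

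$$\pi(q)\ge\pi^*(q)\ge\pi^*(p)+v_a(q,p)=\pi(p)+v_a(q,p).$$

So $(a,p)\in G_\pi$. If also $(a,q)\in G_\pi$, then $\pi(q)\le\pi(p)+v_a(q,p)$. Equality then holds throughout, and $q\in S$. Thus $G_\pi$ has no edge between $\mathcal A_S$ and $R$.

Let $N$ be a best cover. Its edges at $R$, together with the edges of $M^*$ at $S$, form a partial matching $N'$ in $G_\pi$. This matching covers all of $S\cap\mathcal P_\pi$, and the same posts of $R$ as $N$. Since $N$ is a best cover, (i) follows.

Moreover, $N'$ covers $\mathcal A_S$ and $|R|-\operatorname{def}(\pi)$ further applicants. There are at most $|R|$ applicants outside $\mathcal A_S$, because $M^*$ matches them into $R$. This proves (ii). ∎

Suppose a $t$-popular matching exists, and take a certificate $\pi^*$ in multiples of $1/\kappa$. By (i), line 2 maintains $\pi\ge\pi^*$. By (ii), line 3 returns a matching.

Now let $M$ be any matching returned by line 3, and let $N$ be any other matching. Each of the at most $D$ missed applicants contributes at most $t$ to $\Delta_t(N,M)$. Every other applicant $a$ contributes at most $\pi(N(a))-\pi(M(a))$. These differences sum to at most the total price of the posts that $M$ misses, which is at most $tD$. So $M$ has margin at most $2tD$.

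#### 2) Complexity

Each round of line 2 lowers at least $D+1$ prices, and each price is lowered at most $\kappa t$ times. A post is missed by some best cover exactly when deleting it leaves the size of a best cover unchanged. So each round is in NC by Theorem 3.

For line 3, compute a maximum-weight partial matching in $G_\pi$, with weight $2$ on the edges at $\mathcal P_\pi$ and weight $1$ on the others. The coverable sets of posts form a matroid. Hence this matching has maximum cardinality and also covers as much of $\mathcal P_\pi$ as possible.

**Theorem 12.** *For arbitrary partial orders, Algorithm 1 runs for at most $\kappa tn/(D+1)$ rounds, each in NC. It returns a matching whenever a $t$-popular matching exists, and any matching it returns has margin at most $2tD$. Taking $D=0$ shows that $\mathrm{Pop}(\mathcal C,t)$ is always in P.*

### B. Weak Orders

Assume now that all lists are weak orders, and that either $t\le1$ or every list has at most two tiers. These are the cases of Theorem 2 that Theorem 9 does not cover. We show that the right prices can be computed directly, without line 2.

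Let $w(a,p)=t$ if $p$ is in the top tier of $a$, and $w(a,p)=t-1$ for the other posts on her list. Let $w(a,l(a))=0$. Let $W$ be the maximum weight of a matching, and $W_p$ the maximum weight when the real post $p$ is deleted. Put $\hat\pi(p)=W-W_p$.

A price vector $\pi$ *supports* $M$ if unmatched posts have price $0$ and each $M(a)$ maximizes $w(a,q)-\pi(q)$ over the options $q$ of $a$. We use the theorem of Demange [13] and Leonard [14] on assignment markets, in this form: *if $\pi$ supports $M$, then $\pi\le\hat\pi$ and $\hat\pi$ also supports $M$.*

**Lemma 13.** *Under the assumption above, $\hat\pi$ certifies every $t$-popular matching.*

*Proof.* Let $\pi$ certify $M$. We first show that $\pi$ supports $M$. Fix an applicant $a$ and let $p=M(a)$. If $p$ is real and not in her top tier, then (2) for a top-tier post $q$ gives

$$\pi(p)\le\pi(q)-1\le t-1.\tag{3}$$

Call $a$ *regular* if $p$ is real and either $p$ is in her top tier or her list has at most two tiers. For a regular applicant, $v_a(q,p)=w(a,q)-w(a,p)$ for every real option $q$. For these options, (2) is the same inequality as the support condition. For the option $l(a)$, the support condition is $\pi(p)\le w(a,p)$. It follows from (3) or from $\pi(p)\le t$.

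If $a$ is not regular, there are two possibilities. If $p=l(a)$, all her real options have price at least $t$. Otherwise $p$ is outside her top tier and $t\le1$. Then (3) forces $t=1$ and $\pi(p)=0$, and her top-tier posts have price at least $1$. In both cases $w(a,p)=\pi(p)=0$, and $w(a,q)\le\pi(q)$ for all her options $q$.

Thus $\pi$ supports $M$. It follows that $\hat\pi\ge\pi$ and that $\hat\pi$ supports $M$. In particular, $\hat\pi$ vanishes on unmatched posts, and $\hat\pi(p)\le w(a,p)\le t$.

For a regular applicant, the support condition now gives (2) for $\hat\pi$. For any other applicant, $\hat\pi(p)\le w(a,p)=0$. So the price of her own post is the same under $\pi$ and $\hat\pi$, and no other price has decreased. Hence (2) holds for her as well. ∎

After scaling by $\kappa$, the weights are polynomially bounded integers. By Theorem 3 we can compute $W$ and all the $W_p$ in parallel. We then run line 3 of Algorithm 1 with $\pi=\hat\pi$ and $D=0$.

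**Theorem 14.** *If all lists are weak orders, and either $t\le1$ or all lists have at most two tiers, then we can find a $t$-popular matching, or determine that none exists, in NC.*

Theorems 9, 12 and 14 together prove Theorem 2.

## V. Finding Popular Matchings in Logarithmic Space

We return to the setting of [7], with strict lists and $t=1$. Let $f(a)$ be the first choice of $a$, and call such posts $f$-posts. Let $s(a)$ be her best option that is not an $f$-post. Abraham et al. [2] proved that $M$ is popular if and only if every $f$-post is matched and $M(a)\in\{f(a),s(a)\}$ for every $a$. The next theorem combines this with standard results on undirected connectivity.

**Theorem 15.** *For strict lists and $t=1$, we can find a maximum-cardinality popular matching, or determine that no popular matching exists, in logarithmic space. Deciding existence is L-complete under $\mathrm{NC}^1$ reductions.*

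*Proof.* Let $H$ be the multigraph on the posts, including last resorts, with an edge $f(a)s(a)$ for each applicant $a$. A popular matching assigns each edge to one of its ends, injectively, and uses every $f$-post. If a component has more edges than vertices, this is impossible. Otherwise each component is of one of two kinds.

- A component with one cycle has all its posts used by every injective assignment. Remove the first non-bridge edge $e$, and assign $e$ to one of its ends. Root the remaining tree at that end.
- A tree has exactly one unused post, which may be any of its posts that is not an $f$-post. Root it at a last resort if it has one, and at any other such post if not.

Assign each tree edge to its end farther from the root. The result is popular and uses as few last resorts as possible. Each step needs only counting and connectivity tests in $H$ with at most two edges deleted. These are in logarithmic space by Reingold's theorem [15].

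Deciding whether two distinct vertices $u,v$ of a forest lie in the same tree is L-complete under $\mathrm{NC}^1$ reductions [16]. Given such a forest, create a post for each vertex. For each edge $e=pq$, add a post $e$ and two applicants, with lists $e\succ p$ and $e\succ q$. For each $r\in\{u,v\}$, add a post $r'$ and two applicants with list $r'\succ r$.

Apart from isolated posts, $H$ is the subdivided forest with one cycle attached at $u$ and another at $v$. So a popular matching exists exactly when $u$ and $v$ lie in different trees. Since L is closed under complement, the theorem follows. ∎

## VI. Finding Nearly Popular Matchings

The lower bound survives a large relaxation of popularity, and Algorithm 1 shows that the relaxation cannot be made much larger.

**Theorem 16.** *Fix a finite $t$ and a class $\mathcal C$ in the P-complete case of Theorem 2.*

*(i) For every constant $c$, there is an NC algorithm that returns a matching of margin at most $n/\log^c n$ on every instance that has a $t$-popular matching.*

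*(ii) For every constant $\varepsilon>0$, it is P-hard to distinguish instances that have a $t$-popular matching from instances in which every matching has margin greater than $n^{1-\varepsilon}$.*

*Proof.* For (i), apply Theorem 12 with $D=\lfloor n/(2t\log^c n)\rfloor$. There are at most $2\kappa t^2\log^c n$ rounds.

For (ii), take an instance from Theorem 9 with $s\ge2$ vertices. Form $s^r$ disjoint copies, where $r$ is a constant with $(r+1)\varepsilon>1+\log_2\kappa$. Then $n=s^{r+1}$. Margins add over the copies, and a positive margin is at least $1/\kappa$. So either a $t$-popular matching exists, or every matching has margin at least $s^r/\kappa>n^{1-\varepsilon}$. ∎

The margin of a given matching can be computed in NC by Theorem 3. Hence, unless P = NC, the bound in (i) cannot be replaced by $n^{1-\varepsilon}$.

For partial orders, the hardness also survives if we require a challenger to win unanimously.

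**Theorem 17.** *Let $t=1$ and let all lists be restrictions of $Q_0$. It is P-hard to distinguish instances that have a popular matching from instances in which every matching $M$ loses some election in which no applicant prefers $M$.*

*Proof.* Use the construction with $h=0$ and $t=1$. If the last gate is true, Lemma 5 gives a popular matching.

Conversely, suppose some matching $M$ loses no such election. In the proof of Lemma 4, replace every negative edge weight by $-n$. Then $M$ has maximum weight. So there is a price vector that vanishes on unmatched posts and satisfies (2) whenever $v_a(q,M(a))\ge0$. For $h=0$, these inequalities give (F1)–(F3). Since $t\ge h+1$, the proofs of Lemmas 6–8 use nothing else. Hence the last gate is true. ∎

## VII. Summary and Open Problems

For strict lists, the problem parallelized by Hu and Garg is L-complete, and any fixed increase in the penalty for being unmatched makes it P-complete. Over all hereditary classes of preferences, the orders $Q_0$ and $Q_1$ are the only obstacles to an NC algorithm.

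Two questions remain. The first is whether Theorem 17 has a multiplicative analogue for strict lists with $t>1$. When a $t$-popular matching exists, can we find in NC a matching that no challenger outvotes by a factor greater than $1+\varepsilon$? The second concerns strict lists with $t=1$ and voters whose weights are given in binary. Our rings need two applicants of equal weight who can exchange two posts of positive price, and this cannot happen in that model. We do not know whether that problem is P-complete.
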